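# A Classification of Scaling Laws for Peer-Grading with Finitely Many Student Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many reviews must each student write if peer-grading is to grade a class of $d$ students correctly? Shah et al. showed, for one model of perfect and imperfect graders, that no constant number is enough. We answer the question, up to constant factors, for every model of the following kind. Each student independently has one of finitely many hidden types, which determines her true grade, how she grades, and how her work is graded. Reports are independent given the types, the model is known, and work of different grades can be told apart statistically by some type of grader. Reviews may be assigned adaptively. Calibration submissions of known type are available, though for almost every distribution of types they are unnecessary.

The workload needed to grade everyone correctly with probability $1-1/d$ is always $\Theta((\log d)^{1/h})$ for a positive integer $h$, or $\Theta(\log\log d)$, or $\Theta(1)$. Each of these laws occurs. Which one holds depends only on which reports have probability zero, and can be decided in polynomial time. A bounded workload can give a vanishing fraction of errors exactly when the last law holds. We also determine the workload when each report is replaced by noise with a small probability, and we extend the noise-free classification to reviews that compare a fixed number of submissions.

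## INTRODUCTION

In a massive open online course (MOOC), peer-grading supplies as many graders as there are submissions. Whether this is enough depends on how the *workload*, the number $k$ of reviews asked of each student, must grow with the class size $d$.

Shah, Bradley, Balakrishnan, Parekh, Ramchandran and Wainwright [12] asked for the scaling laws behind this question. In their model, students pass or fail, grade perfectly or imperfectly, and the two traits may be correlated. They showed that even adaptive algorithms mis-grade a fraction $e^{-O(k^2)}$ of the class, and they turned to machine clustering as a remedy. This leaves open whether the obstacle belongs to peer-grading itself or to that model. Richer models allow biased graders, confidence flags, written comments, specialties, and other links between answering and grading well [10].

We treat all models with finitely many types and reports together, under the assumptions listed in the abstract. Their scaling laws form a discrete list:

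$$\log d,\quad (\log d)^{1/2},\quad (\log d)^{1/3},\quad\dots,\quad \log\log d,\quad 1 .$$

For example, no such model needs a workload of order $(\log d)^{2/3}$, and if a workload $o(\log\log d)$ suffices then a constant one does. The integer $h$ in $(\log d)^{1/h}$ counts how many layers of graders, graders of graders, and so on, can usefully vouch for one another.

The closest earlier results concern particular models. In a Dawid–Skene model [5], Karger, Oh and Shah [6] showed that error $\delta$ costs $\Theta(\log(1/\delta))$ labels per item, even adaptively. Their bound is for a worst-case crowd, whose workers each receive one batch and are not themselves graded. Agents who test one another are the subject of fault diagnosis [11, 2, 9, 1]. The basic model there has two types, and good units test perfectly. We borrow from that literature the idea of using verified agents to verify others. Our algorithm also uses recursive error reduction, as in von Neumann [14], and list pruning, as in arc consistency [8]. The local repair in our lower bound is related in spirit to the work of Brightwell and Winkler on dismantlable graphs [3]. We know of no earlier classification of workloads, or of a model shown to need $(\log d)^{1/h}$ with $h\ge3$.

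The main difficulty is the converse. An algorithm may send many graders to one submission, or create cycles of reviews whose reports are individually plausible but jointly contradictory. We show that these devices never improve on a simple layered scheme by more than a constant factor in the workload.

## SCALING ANALYSIS OF GENERAL PEER-GRADING MODELS

A *model* consists of:

- a finite set $T$ of types, with a distribution $\pi$ of full support;
- a non-constant function $g$ on $T$, giving the true grade of each type;
- a finite set $R$ of reports, with probabilities $W(r\mid s,t)$ that a grader of type $s$ reports $r$ on the submission of a student of type $t$.

We assume that the grade is visible in the work:

$$g(t)\ne g(t')\ \Longrightarrow\ W(\cdot\mid s,t)\ne W(\cdot\mid s,t')\ \text{ for some } s. \tag{1}$$

Let $\Sigma(s,t)=\{r: W(r\mid s,t)>0\}$ be the set of possible reports. Two relations compare types as graders:

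$$I=\{(t,t'):\ \Sigma(t,z)\subseteq\Sigma(t',z)\ \text{ for all } z\in T\},$$

$$M=\{(t,t'):\ \Sigma(t,z)\cap\Sigma(t',z)\neq\emptyset\ \text{ for all } z\in T\}.$$

If $(t,t')\in I$, the reviews written by a student of type $t$ are always consistent with type $t'$. If $(t,t')\in M$, they may happen to be.

For a relation $D\subseteq T\times T$, write $D(s)=\{s':(s,s')\in D\}$ and define

$$\Phi(D)=\Big\{(t,t'):\ \Sigma(s,t)\subseteq\bigcup_{s'\in D(s)}\Sigma(s',t')\ \text{ for all } s\in T\Big\}.$$

Thus $(t,t')\in\Phi(D)$ means that any review received by type $t$ is consistent with type $t'$, provided its writer's type may be changed along $D$. Now set

$$D_0=\{(t,t):t\in T\},\qquad D_j=I\cap\Phi(D_{j-1})\quad(j\ge1).$$

Since $\Phi$ is monotone and $D_0\subseteq D_1$, these relations increase. They reach a limit $D_\infty$ within $|T|^2$ steps, and $D_\infty\subseteq M\cap\Phi(D_\infty)$.

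Call a relation *safe* if the two types in each of its pairs have the same grade. Every model falls in exactly one row of the following table. The row, and the value of $h$, can be computed in time polynomial in $|T|$ and $|R|$.

| Class | Condition | Law $\omega(x)$ |
|---|---|---|
| Depth $h$ | $D_{h-1}$ is safe and $D_h$ is not | $x^{1/h}$ |
| Intermediate | $D_\infty$ is safe and $M\cap\Phi(D_\infty)$ is not | $\log x$ |
| Self-certifying | $M\cap\Phi(D_\infty)$ is safe | $1$ |

**THEOREM 1.** *Fix a model satisfying (1). A class has $d$ students whose types $\tau_1,\dots,\tau_d$ are drawn independently from $\pi$. A review is a report by one student on the submission of another, or on a calibration submission of any chosen, known type. No student reviews the same submission twice. Given the types, reports are independent with law $W$, except that each one independently "slips" with probability $\eta$ and is replaced by a uniform element of $R$.*

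*An algorithm knows the model, assigns reviews adaptively, and then grades every student. Each student writes at most $k$ reviews, including calibration reviews. A submission may receive any number. Let $k^\star(d,x,\eta)$ be the least $k$ for which some algorithm mis-grades an expected fraction at most $e^{-x}$ of the class.*

*There are positive constants $\kappa,\eta_0,x_0$ such that, for $x_0\le x\le d^{\kappa}$ and $0\le\eta\le\eta_0$,*

$$k^\star(d,x,\eta)=\Theta\Big(\omega(x)+\frac{x}{\log(1/\eta)}\Big).$$

*The second term is zero when $\eta=0$. All constants depend only on the model. The upper bound is attained in polynomial time. The lower bound holds for all algorithms and does not need $x\le d^\kappa$.*

Take $\eta=0$. Grading everyone correctly with probability $1-1/d$ requires $x=\log d$ to be attainable, and follows from attaining $x=2\log d$. The workload for this task is therefore $\Theta(\omega(\log d))$, which gives the list in the introduction. In a self-certifying model, a constant workload grades everyone correctly with probability at least $1-de^{-d^\kappa}$. In every other model, a constant workload leaves a constant expected fraction mis-graded.

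The next theorem shows that the list cannot be shortened. It also identifies the laws possible in Dawid–Skene models.

**THEOREM 2.** *(a) There are models of every depth $h\ge1$, intermediate models, and self-certifying models, all satisfying (1).*

*(b) Suppose that a type is a pair (ability, quality), and that every such pair has positive probability. Suppose that the grade depends only on quality, and the law of a report only on the grader's ability and the submission's quality. Then the model has depth 1, has depth 2, or is self-certifying.*

The examples for part (a) follow. In each, $q\in(0,1/2)$ and $\pi$ is any distribution of full support.

*Cohorts (depth $h$).* There are $h$ cohorts, each with strong and weak members. Only the weak members of cohort $h$ fail; the earlier cohorts may be thought of as alumni. A report gives the grader's cohort and a verdict, strong or weak. Strong members of cohort $i$ judge cohort $i+1$ correctly. Every other verdict is wrong with probability $q$.

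*Revealing comments (intermediate).* The types are pass and fail, and every verdict is wrong with probability $q$. Independently, with probability $1/2$, the review's comments reveal the grader's own type. Otherwise they reveal nothing.

*Justified confidence (self-certifying).* The types are pass and fail. Every grader marks a verdict "sure" with probability $p\in(0,1)$. A passing student's sure verdicts are correct, and all other verdicts are wrong with probability $q$. Nobody here grades perfectly, and no single report is conclusive. Yet a constant workload suffices, however small the fixed values of $p$ and the pass rate may be.

The model of [12], without instructor grading, has depth 2 when all four combinations of grade and ability occur. The workload for grading everyone is then $\Theta(\sqrt{\log d})$, so the exponent $k^2$ in their lower bound has the right order. With no perfect graders, the depth is 1. If every passing student grades perfectly, a case they exclude, the model is self-certifying.

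We close this section with the assumptions. Exact zeros in $W$ are an idealization, and a model without zeros has depth 1. The slip rate $\eta$ measures the cost of this idealization: the law $\omega(x)$ persists as long as $\log(1/\eta)$ is at least of order $x/\omega(x)$. For fixed $\eta>0$ the workload is eventually linear in $x$. Its slope, however, is of order $1/\log(1/\eta)$ in every class except depth 1. Our results do not cover unknown models, strategic reporting, infinitely many types, or instructors who grade a constant fraction of the class.

## ATTAINING THE LAWS BY CERTIFYING THE GRADERS

### Recursive certification

The algorithm gives each grader a list of types that she might have. A report $r$ from a grader with list $S$ *objects* to a type $t'$ if $r\notin\Sigma(s',t')$ for every $s'\in S$. A report can object to the submission's true type only if it slipped or the list omits the grader's type.

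We remove a type from a student's list when a fixed fraction of $L$ independent graders object to it. Without slips, this raises the probability of omitting the true type to a power of order $L$. The student can then act as a more trustworthy grader for others. The price is that her list may be longer than those of the layer before, and the relations $D_j$ record this growth. In a model of depth $h$, lists stay short enough to determine grades for $h$ layers. In the other classes they stay short enough forever.

A list *settles* a student if it is non-empty and all its types have the same grade, which she then receives. The parameters of Algorithm 1 are given in the appendix.

**Algorithm 1** Peer-grading by recursive certification

- Split the class into two halves, the helpers and the targets.
- Have students review calibration submissions, and form initial lists.
- Arrange some of the helpers in layers, with the targets as the last layer. Have each layer review the next, and prune the lists.
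- In a self-certifying model, re-examine unsettled targets with fresh layers of helpers. Otherwise, give each unsettled target an appeal before many fresh helpers. At depth 1, skip the layers and use only appeals.
- Exchange the roles of the two halves and repeat.

### Calibration, comparisons and adaptivity

Calibration submissions are used in practice [7], but one may want a system that needs no staff input. One may also ask students to compare submissions instead of scoring them [13, 4], or prefer to fix all assignments in advance. The last theorem addresses these three choices.

**THEOREM 3.** *(a) Suppose that the class averages $\sum_s\pi(s)W(\cdot\mid s,t)$ and $\sum_s\pi(s)W(\cdot\mid s,t')$ differ whenever $W(\cdot\mid\cdot,t)\ne W(\cdot\mid\cdot,t')$. Then Theorem 1 holds without calibration submissions. For any $W$, this condition holds for almost every $\pi$.*

*(b) Suppose that each review concerns an ordered bundle of $b$ distinct submissions, with $b$ fixed, and has law $W(\cdot\mid s,t_1,\dots,t_b)$. A grader may meet a submission in several different bundles, and reports are independent given the types. A context $c$ is a position together with types for the other $b-1$ positions. Let $W_c(\cdot\mid s,t)$ be the law of the report when type $t$ is placed in context $c$, and let $\widetilde W=\prod_c W_c$ be the product channel. If $\widetilde W$ satisfies (1), then Theorem 1 holds for the bundle model with $\eta=0$ and with the law $\omega$ of $\widetilde W$.*

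*(c) In the setting of Theorem 1, suppose that some $(t,t')\in M$ has $g(t)\ne g(t')$ and $\Sigma(s,t)\cap\Sigma(s,t')\ne\emptyset$ for some $s$. Then every non-adaptive algorithm needs $k=\Omega(x)$.*

By part (b), comparing students with one another gives the same law as comparing each with calibration submissions. Part (c) applies to all three examples above, so their gains over $\log d$ require adaptivity.

## CONCLUSIONS

For known models with finitely many independent types, we determined the order of the workload that adaptive peer-grading needs. Without slips, the obstacle found in [12] is present in exactly those models that are not self-certifying. Its size depends on how many layers of students can vouch for one another. This suggests a design aim for review forms: offer some answers that competent students almost never give wrongly, even if they give them rarely. Sharp constants, continuous types, and a joint law for workload and machine clustering remain open.

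## APPENDIX: PROOFS

Let $m=|T|$. Let $w\in(0,1/2]$ be a lower bound on every $\pi(t)$ and every positive entry of $W$. Constants depend only on the model, and $x_0$ is taken sufficiently large.

### PROOF OF THEOREM 1: LOWER BOUND

The idea is to change one student's grade, and then restore consistency with all reports by changing the types of a few others.

First let $\eta=0$. We may fix the algorithm's random choices. We may also assume $k\ge1$, since with no reviews the error is at least $w$. Write $(u\to v,r)$ for a review of $v$ by $u$ with report $r$. For any transcript $H$ that the algorithm can produce,

$$P(\tau,H)=\prod_u\pi(\tau_u)\prod_{(u\to v,r)\in H}W(r\mid\tau_u,\tau_v), \tag{2}$$

where calibration submissions have their known types. Adaptivity contributes no factor, because each assignment is determined by the earlier reports.

The reviews among students form a directed graph with out-degrees at most $k$. Fix $j\ge1$ such that $D_{j-1}$ is safe, and a pair $(t,t')\in\Phi(D_{j-1})$ with $g(t)\neq g(t')$. Let $B(v)$ be the set of students with a directed walk of length at most $j-1$ to $v$. Call $v$ *exposed* if $\tau_v=t$ and every review $(v\to y,r)$ has $r\in\Sigma(t',\tau_y)$.

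**LEMMA 1 (Repair).** *If $P(\tau,H)>0$ and $v$ is exposed, there is an assignment $\tau'$ that agrees with $\tau$ outside $B(v)$ and satisfies $P(\tau',H)>0$ and $g(\tau'_v)=g(t')$.*

*Proof.* We keep two assignments: $\sigma$ gives the students' types as graders, and $\theta$ their types as authors. Say that $(\sigma,\theta)$ *explains* $H$ if every review $(u\to y,r)$ has $r\in\Sigma(\sigma_u,\theta_y)$. Replacing $\sigma_u$ by an element of $I(\sigma_u)$ only enlarges the sets $\Sigma(\sigma_u,\cdot)$, so it never makes a possible report impossible.

We also keep a first-in, first-out queue. An entry $(y,z\to z',i)$ consists of a student $y$, a level $i\geq1$, and a pair $(z,z')\in\Phi(D_{i-1})$. We maintain two invariants:

1. $(\sigma,\theta)$ explains $H$.
2. The entries of each student $y$, in queue order, form a chain leading from $\theta_y$ to $\sigma_y$.

Initially $\theta=\tau$, and $\sigma=\tau$ except that $\sigma_v=t'$. The queue contains only $(v,t\to t',j)$. Both invariants hold, the first because $v$ is exposed.

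While the queue is non-empty, remove its first entry $(y,z\to z',i)$, so that $\theta_y=z$. Consider each review $(u\to y,r)$ in turn. We have $r\in\Sigma(\sigma_u,z)$, so by the definition of $\Phi$ there is $s'\in D_{i-1}(\sigma_u)$ with $r\in\Sigma(s',z')$. If $s'\ne\sigma_u$, then $i\ge2$ and $(\sigma_u,s')\in I\cap\Phi(D_{i-2})$. In that case append $(u,\sigma_u\to s',i-1)$ and set $\sigma_u=s'$. This change is along $I$, so it undoes nothing. After all reviews of $y$ have been considered, each is possible with $y$ of type $z'$. Set $\theta_y=z'$. Both invariants hold again.

Each entry creates finitely many entries of lower level, so the process ends. Then $\sigma=\theta$; call this assignment $\tau'$. By (2), $P(\tau',H)>0$. A student with an entry of level $i$ has a walk of length $j-i$ to $v$, so only students in $B(v)$ change. Cycles may cause $v$ to change again after becoming $t'$. But all changes after the first lie in the safe relation $D_{j-1}$, so $g(\tau'_v)=g(t')$. □

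Let $Z(v)$ be $|B(v)|$ plus the number of reviews written or received by members of $B(v)$. It depends only on $H$. Let $N_i(v)$ count the walks of length at most $i$ ending at $v$. Then $Z(v)\le(1+k)N_{j-1}(v)+N_j(v)$. Counting walks by their starting points gives $\sum_vN_i(v)\le(i+1)dk^i$. Hence, on every transcript,

$$\sum_v Z(v)\le 4j\,d\,k^j. \tag{3}$$

Fix $H$ and $v$. Lemma 1 changes at most $Z(v)$ factors of (2), so $P(\tau',H)\ge w^{Z(v)}P(\tau,H)$. The map $\tau\mapsto\tau'$ is at most $m^{|B(v)|}$-to-one. Put $\lambda=w/m$. Then

$$P\big(H,\ g(\tau_v)=g(t')\big)\ge\lambda^{Z(v)}P(H,\ v\text{ exposed}).$$

The same bound holds with $g(t)$ in place of $g(t')$, since exposed students have type $t$. The grade that the algorithm gives $v$ on $H$ differs from at least one of these two. Therefore

$$P(H,\ v\text{ mis-graded})\ge\lambda^{Z(v)}P(H,\ v\text{ exposed}).$$

Suppose that each student is exposed with probability at least $p$. By (3), at most $pd/2$ students have $Z(v)>8jk^j/p$ on any transcript. Summing over $H$ and the remaining students gives

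$$e^{-x}\ \ge\ \frac p2\,\lambda^{8jk^j/p}. \tag{4}$$

*Depth $h$.* Take $j=h$ and a pair in $D_h$ with different grades. This pair lies in $I$, so every student of type $t$ is exposed. With $p=w$, (4) gives $x=O(k^h)$.

*Intermediate class.* Take $j=m^2+1$ and a pair in $M\cap\Phi(D_\infty)$ with different grades. Given the types and the past, each report written by a student of type $t$ is possible for $t'$ with probability at least $w$. So we may take $p=w^{k+1}$, and (4) gives $x\le e^{O(k)}$.

*Self-certifying class.* The required bound is $k\ge1$.

Now let $\eta>0$. The bounds above still hold, since an algorithm given slip-free reports can add slips itself. In addition, apply (4) to the channel $(1-\eta)W+\eta/|R|$, in which every report is possible. We may take $j=1$, any pair with different grades, $p=w$, and $\lambda=\min(w,\eta/|R|)/m$. This gives $x=O(k\log(1/\eta))$. The two bounds together prove the claim. □

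### PROOF OF THEOREM 1: UPPER BOUND

Let $\beta=w^2/4$, and let $\gamma$ be the smallest non-zero difference between two entries of $W$. We use an integer $L\geq L_0$ and write $\ell=c_0L$. The constants $c_0\le\beta/2$ and $L_0$ are chosen so that the Chernoff and Hoeffding bounds stated below as $e^{-\ell}$ hold. Increasing $L_0$ and decreasing $\eta_0$, we also ensure

$$\max(e^{-\ell},\eta)\le\min\big(2^{-2(m+2)/\beta},\ w\gamma/8\big). \tag{5}$$

In particular $\ell\ge2$. We will use the following union bound: among $n$ independent events, each of probability at most $p$, at least $\beta L$ occur with probability at most $2^np^{\beta L}$.

**Calibration.** A student $u$ reviews $L$ calibration submissions of each type. We extract two lists, and state their properties given $\tau_u=t$.

Let $[s]$ be the set of types $s'$ with $W(\cdot\mid s',\cdot)=W(\cdot\mid s,\cdot)$. The first list is $S_1(u)=[s]$, where $W(\cdot\mid s,\cdot)$ is nearest in maximum norm to her empirical report frequencies. It equals $[t]$ whenever all frequencies are within $\gamma/4$ of their means. So

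$$P(S_1(u)\ne[t])\le e^{-\ell}. \tag{6}$$

The second list, $K(u)$, contains each type for which fewer than $\beta L$ of her reports are impossible under $W$. Call $u$ *bad* if $t\notin K(u)$ or $K(u)\not\subseteq M(t)$. Then

$$P(u\text{ bad})\le2^{mL}\eta^{\beta L},\qquad P\big(K(u)\not\subseteq I(t)\big)\le e^{-\ell}. \tag{7}$$

For the first bound, suppose that fewer than $\beta L$ reports slip. Then $t\in K(u)$. If $t'\notin M(t)$, there is a submission type on which every report that did not slip is impossible for $t'$. There are at least $(1-\beta)L\ge\beta L$ such reports, so $t'\notin K(u)$. For the second bound, if $t'\notin I(t)$, there is a submission type on which each report is impossible for $t'$ with probability at least $(1-\eta)w\ge2\beta$. Apply the Chernoff bound and sum over $t'$.

**Committees.** A committee of rank 1 is one calibrated student, who is its only *senior* and has list $S_1$. A committee of rank $j\ge2$ consists of $L$ disjoint committees of rank $j-1$ and $n_j=(20L)^{j-1}$ new calibrated students, its seniors. Each new senior $v$ is reviewed by one senior from each of the $L$ subcommittees. The assignment is fixed in advance and gives each of these reviewers $20L$ submissions.

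Let $E(v)$ contain the types to which fewer than $\beta L$ of these $L$ reports object. The list of $v$ is $S_j(v)=K(v)\cap E(v)$.

By induction, a committee of rank $j$ has at most $2n_j$ members, because its non-seniors number at most $2Ln_{j-1}=n_j/10$. Every member writes at most $(m+20)L$ reviews.

**LEMMA 2 (Certification).** *Let $\varepsilon_j=\max(e^{-\ell^j},\eta^\ell)$. For a senior $v$ of rank $j\ge2$, given $\tau_v=t$,*

$$P(v\text{ bad})+P(t\notin E(v))\le\varepsilon_j,\qquad P\big(E(v)\not\subseteq\Phi(D_{j-2})(t)\big)\le e^{-\ell}.$$

*Consequently $P(t\notin S_j(v))\le\varepsilon_j$ and $P(S_j(v)\not\subseteq D_{j-1}(t))\le2e^{-\ell}$.*

*Proof.* We use induction on $j$, starting from (6). The reviewers of $v$ come from disjoint subcommittees. Given $\tau_v$, the $L$ triples consisting of a reviewer's type, list and report are therefore independent.

A report objects to $t$ with probability at most $\varepsilon_{j-1}+\eta$. Put $\mu=\max(\varepsilon_{j-1},\eta)$. By (7) and (5), the first sum in the lemma is at most

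$$2^{mL}\eta^{\beta L}+2^L(2\mu)^{\beta L}\le2^{(m+2)L}\mu^{\beta L}\le\mu^{\beta L/2}\le\mu^\ell=\varepsilon_j .$$

Next let $(t,t')\notin\Phi(D_{j-2})$. There are $s$ and $r\in\Sigma(s,t)$ such that $r\notin\Sigma(s',t')$ for all $s'\in D_{j-2}(s)$. A reviewer of type $s$ who reports $r$ objects to $t'$ if her list is contained in $D_{j-2}(s)$. When $j=2$, she also objects if her list is $[s]$, since all types in $[s]$ have the same possible reports. By induction or (6), a reviewer of type $s$ has such a list with probability at least $3/4$. So each reviewer objects to $t'$ with probability at least

$$w\cdot\tfrac34\cdot(1-\eta)w\ge2\beta .$$

The Chernoff bound and a sum over $t'$ give the second inequality. The consequences follow from (7) and $D_{j-1}=I\cap\Phi(D_{j-2})$. □

**Appeals.** In an appeal, a submission is reviewed by $\nu$ calibrated helpers, chosen without regard to their types or reports. Let $f([s],r)$ be the fraction of them who have first list $[s]$ and report $r$. Define $f_t([s],r)=\pi([s])W(r\mid s,t)$. We output the grade of a type $t$ minimizing $\|f-f_t\|_\infty$.

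By (1), types with different grades satisfy $\|f_t-f_{t'}\|_\infty\ge w\gamma$. If the true type is $t$, the mean of $f$ is within $e^{-\ell}+\eta\le w\gamma/4$ of $f_t$. By Hoeffding's inequality, the appeal errs with probability at most $2m|R|e^{-\nu(w\gamma)^2/8}$. Fix $\nu=O(x)$ so that this is at most $e^{-2x}$.

**Parameters.** It suffices to grade the targets. The second pass ignores all reports of the first, uses new calibration submissions, and repeats no ordered pair of students. It at most doubles the workload.

At depth 1, take $L=L_0$ and $\kappa=1/10$, and give every target an appeal. A cyclic assignment gives each helper at most $2\nu$ submissions. The workload is $O(x)$, as required.

In all other cases, let $L\ge L_0$ be the least integer for which

$$\ell\ge2\omega(x)\qquad\text{and}\qquad\ell\ge\frac{2x}{\log(1/\eta)} .$$

The workload will be $O(L)$, which is the claimed bound. Let $J\ge2$ be the least integer with $\ell^J\ge2x$. Then $\varepsilon_J\le e^{-2x}$, and at depth $h$ we have $J\le h$.

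Since $\ell\ge2$, we have $20L\le\ell^{O(1)}$. Also $\ell^{J-1}\le\max(\ell,2x)=O(x)$. Hence $n_J\le x^{O(1)}$, and we choose $\kappa$ so that both $n_J$ and $x$ are at most $d^{1/10}$. Taking $x_0$ large forces $d$ to be large.

To *examine* $n$ targets, divide them into $\lceil n/n_J\rceil$ groups of size at most $n_J$. Make each group the seniors of a rank-$J$ committee whose other members are unused helpers. This uses at most $(n+n_J)/10$ helpers. Given the targets' types and all earlier reports, the bounds of Lemma 2 on $E(v)$ apply, and different groups have independent outcomes.

**Depth $h\ge2$ and the intermediate class.** Here $D_{J-1}$ is safe, and $\ell\ge2\log x$ for large $x$. Examine all targets once. By Lemma 2, a target is settled wrongly with probability at most $e^{-2x}$. She is unsettled with probability at most $\varepsilon_J+2e^{-\ell}\le3/x^2$.

The squared group sizes sum to at most $dn_J$. By Hoeffding's inequality, the number unsettled exceeds $3d/x^2+d^{3/4}$ with probability at most

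$$\exp\big(-2d^{3/2}/(dn_J)\big)\le\exp(-2d^{2/5})\le e^{-2x}.$$

If that happens, grade the unsettled targets arbitrarily. Otherwise give each an appeal with her own $\nu$ unused helpers. The examination uses at most $d/10$ helpers, and the appeals at most $\nu(3d/x^2+d^{3/4})\le d/4$, so there are enough. Each target is mis-graded with probability at most $3e^{-2x}\le e^{-x}$.

**The self-certifying class.** Calibrate each target once, and run $Q=\lceil2x\rceil$ rounds. Round $i$ has capacity

$$d_i=\max\big(\lceil d\,2^{-i}\rceil,\lceil\sqrt d\,\rceil\big).$$

If more than $d_i$ targets remain, drop the excess and grade them arbitrarily. Examine the rest with unused helpers, obtaining sets $E_i(v)$. Settle $v$ if the list $K(v)\cap E_i(v)$ allows it. No target is dropped in round 1. The total number of helpers used is at most $\sum_{i\le Q}(d_i+n_J)/10\le d/5$.

Consider a target who is not bad and is examined in round $i$. With conditional probability at least $1-\varepsilon_J-e^{-\ell}\ge3/4$, her list contains $\tau_v$ and lies in $(M\cap\Phi(D_\infty))(\tau_v)$. This relation is safe, so she is then settled.

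By Hoeffding's inequality, more than $d_i/2$ such targets remain after round $i$ with probability at most

$$\exp\big(-d_i/(8n_J)\big)\le\exp(-d^{2/5}/8)\le e^{-2x}.$$

Outside this event, since $d_{i+1}\ge d_i/2$, the number dropped in the next round is at most the number of bad targets.

We can now bound the expected fractions of targets lost in each way:

- settled wrongly: at most $Q\varepsilon_J$;
- dropped: at most $Q(\varepsilon_J+e^{-2x})$;
- still remaining after round $Q$, and graded arbitrarily: at most $\varepsilon_J+4^{-Q}$.

Their sum is at most $(3Q+2)e^{-2x}\le e^{-x}$. In every class, all steps take polynomial time. □

### PROOF OF THEOREM 2

(a) In each example, (1) holds because verdicts are right more often than wrong. For the cohorts, we also use that strong members of cohort $h-1$ judge only cohort $h$ perfectly.

*Cohorts.* Reports disclose the grader's cohort. The off-diagonal pairs of $I$ are therefore strong-to-weak within each cohort, and weak-to-strong within cohort $h$. Consider such a pair $(t,t')$ in cohort $i$. Every grader type has the same possible reports on $t$ and $t'$, except the strong type of cohort $i-1$. Its report on $t$ can be given on $t'$ only by the weak type of cohort $i-1$.

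So $(t,t')\in D_j$, for $j\geq 1$, exactly when $i=1$ or $D_{j-1}$ contains the strong-to-weak pair of cohort $i-1$. By induction, this holds exactly when $i\le j$. Grades differ only within cohort $h$, so the depth is $h$.

*Revealing comments.* Each type can write a comment that the other cannot, so $I=D_0=D_\infty$. Either type can write an unrevealing review, so $M=T\times T$. The possible reports do not depend on the submission, so $\Phi(D_0)=T\times T$. The model is intermediate.

*Justified confidence.* A passing grader's sure verdict on one type is impossible for her on the other. Hence $\Phi(D_0)=D_0$, so $D_\infty=D_0$ and the model is self-certifying.

(b) Membership in $I$ depends only on the two abilities. Membership in any $\Phi(D)$ depends only on the two qualities. Thus $D_1$ contains every change of ability allowed by $I$, with quality held fixed. Graders' reports depend only on ability, so $\Phi(D_1)=\Phi(I)$. Since $D_1\subseteq D_j\subseteq I$ for $j\geq1$, also $\Phi(D_\infty)=\Phi(I)$.

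If this relation is safe, the model is self-certifying. Otherwise it contains a pair with different grades, and we may take the two abilities equal. That pair lies in $I\cap\Phi(D_1)=D_2$, so the depth is at most 2. □

### PROOF OF THEOREM 3

(a) Only the upper bound needs proof. Set aside $n=\lceil d^{1/3}\rceil$ students. Have each of their submissions reviewed by $n$ of the other students, using each reviewer once. By the hypothesis and Hoeffding's inequality, except with probability $e^{-\Omega(d^{1/3})}$:

- the empirical frequencies identify $W(\cdot\mid\cdot,\tau_v)$ for every student $v$ set aside;
- every type occurs at least $wn/2$ times among these students.

On this event, (1) determines their grades. Their submissions can also serve for calibration, since the law of a report depends on a submission only through $W(\cdot\mid\cdot,\tau_v)$. There are enough to avoid repeated reviews, because $k=O(d^{1/10})$.

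Run Algorithm 1 on the other students with $x+1$ in place of $x$, decreasing $\kappa$ if necessary. Given all types and the event above, the run has the same law as with true calibration submissions. The error is thus at most $e^{-x-1}+e^{-\Omega(d^{1/3})}\le e^{-x}$.

The hypothesis can fail only if $\pi$ is a zero of one of finitely many non-zero linear forms. Such $\pi$ have measure zero in the simplex.

(b) One review under $\widetilde W$ is simulated by $bm^{b-1}$ bundle reviews, with the other positions filled by calibration submissions. This gives the upper bound.

For the lower bound, the support of $\widetilde W$ is the product of the non-empty supports $\Sigma_c$ of the $W_c$. The relations $I$ and $M$ of $\widetilde W$ therefore mean inclusion and intersection of the possible reports on every bundle. Suppose that $(z,z')\in\Phi(D)$ and $r\in\Sigma_c(s,z)$. Extending $r$ to a vector in the product shows that $r\in\Sigma_c(s',z')$ for some $s'\in D(s)$.

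Draw an arc from the writer of each review to every student in its bundle. Call $v$ exposed if $\tau_v=t$ and all her reports are possible for grader type $t'$. The proof of Lemma 1 now applies, with the context of each review of $y$ read from the current $\theta$. Out-degrees are at most $bk$, so (3) and (4) hold with $bk$ in place of $k$. The values of $p$ are unchanged, with $w$ now bounding the positive entries of the bundle channel.

(c) As before, we may take $\eta=0$ and fix the assignment. At least half the students receive at most $2k$ reviews. For such a student $v$, consider the event that:

- $\tau_v=t$ and all her reviewers have type $s$;
- their reports on her lie in $\Sigma(s,t)\cap\Sigma(s,t')$;
- all her own reports are possible for type $t'$.

This event has probability at least $w^{1+5k}$. On it, changing $\tau_v$ alone to $t'$ is an injective map that multiplies (2) by at least $w^{1+3k}$. Whatever grade is output on each transcript, $v$ is therefore mis-graded with probability at least $w^{2+8k}$. Hence $e^{-x}\ge\frac12w^{2+8k}$, and $k=\Omega(x)$. □
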